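# Penalty Runaway in a (1+1)-ES with Augmented Lagrangian Constraint Handling: Fast Adaptation with One Constraint, High Dimension with Two

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask whether the penalty factor in the augmented Lagrangian (1+1)-ES of Atamna, Auger, and Hansen always comes back down once it has become too large. We prove that it does not, in two situations. The first is the unmodified algorithm with one active linear constraint, in any dimension $n\ge4$, when the change rate of the penalty factor is large enough. The second is the algorithm with its default parameters, in all sufficiently high dimensions, when two active linear constraints with orthonormal gradients share the penalty factor. In both, almost surely, the penalty factor grows exponentially in the number of successes and the iterates eventually stay away from the optimum. This holds on every strongly convex $C^2$ function with bounded Hessian, and from every initial solution that does not already minimize the initial augmented Lagrangian.

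For any fixed number $m\ge2$ of such constraints, the second result holds whenever the multiplier step exceeds $4/(\pi m-2)$ times the penalty factor. This value is the exact stability threshold of a limit Markov chain. Two constraints suffice because $\pi>3$.

**Keywords:** Augmented Lagrangian, evolution strategies, Markov chains, penalty adaptation, instability

## 1. INTRODUCTION

Without constraints, the (1+1) evolution strategy (ES) with a success rule converges linearly on smooth strongly convex functions [1]. A general route to results of this kind is to normalize the state by the step-size and to show that the resulting Markov chain is stable [7].

For one linear constraint, Arnold and Porter [2] combine the (1+1)-ES with an augmented Lagrangian and design a rule that adapts the penalty factor. Atamna, Auger, and Hansen [4] construct a normalized chain for a variant of this algorithm and derive linear convergence under the assumption that the chain is stable. Their simulations support this assumption for the change rate $\chi=2^{1/n}$. They also mention divergence for $\chi=2$, $n=100$, and large initial penalty factors. Conditional convergence results for non-elitist ESs with several constraints are given in [5, 6], and failure cases are studied empirically in [10]. It is also known that the alternating direction method of multipliers can diverge when the multipliers are updated after a single randomized sweep [9, 14]. We know of no published proof of instability for the algorithm of [4].

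Here we study what happens when the penalty factor is very large. The objective function then has little influence on selection, and the penalty rule reacts to an oscillation that the algorithm itself produces. Stability requires that this reaction lower the penalty factor on average. We show that it can do the opposite, for strongly convex objectives with bounded Hessian and active linear constraints with orthonormal gradients.

- With one constraint, $n\ge4$, and $\chi$ large enough, a decrease of the penalty factor forces four increases with high probability (Theorem 1). The stability assumption of [4] is then false even on the sphere, whatever the initial penalty factor.
- With two constraints sharing the penalty factor, the default parameters fail in all large dimensions (Theorem 2). Mutations add energy to the oscillation slightly faster than selection removes it, and slower penalty adaptation does not help.

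In both cases the algorithm almost surely does not converge to the optimum. Our thresholds on $\chi$ and $n$ are not explicit.

Sections 2 and 3 introduce the problem and the augmented Lagrangian. Section 4 describes the algorithm, Section 5 contains the results and their proofs, and Section 6 discusses their scope.

### 1.1 Notations

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm. The exterior product $u\wedge v$ is bilinear and antisymmetric, and its norm is the area of the parallelogram spanned by $u$ and $v$. We set $\theta=\sqrt{2/\pi}$, and $v_m$ is $(2\pi)^{-m/2}$ times the volume of the unit ball of $\mathbb R^m$. A prime on a state variable marks its updated value. The positive constants $c$ and $C$ may change from line to line.

## 2. OPTIMIZATION PROBLEM

Let $m\ge1$ and $n\ge m+3$. The problem is

$$\min_{x\in\mathbb R^n} f(x)\quad\text{subject to}\quad g(x)=Bx+\mathbf c\le0, \tag{1}$$

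where $B\in\mathbb R^{m\times n}$. The following assumptions hold throughout.

- The function $f$ is $C^2$, and $L_-I\preceq\nabla^2f\preceq L_+I$ for some $0<L_-\le L_+<\infty$.
- The rows of $B$ are orthonormal.
- The optimum $x_{\rm opt}$ satisfies $g(x_{\rm opt})=0$.

An example is the sphere $\frac12\|x\|^2$ with the bounds $[x]_i\ge1$ for $i\le m$. For $m=1$, this is a test problem of [4].

## 3. AUGMENTED LAGRANGIAN APPROACH

We use the classical augmented Lagrangian [12, 15], with a Lagrange factor $\lambda\in\mathbb R^m$ and a single penalty factor $\mu>0$:

$$h(x,\lambda,\mu)=f(x)+\langle\lambda,g(x)\rangle+\frac\mu2\|g(x)\|^2 . \tag{2}$$

As in [4], this form treats the constraints as equalities. By the optimality conditions, $\nabla f(x_{\rm opt})$ lies in the row space of $B$.

## 4. ALGORITHM

The parameters are $\chi>1$ and $k_1,k_2,\tau>0$. For $m=1$ and $\tau=1$, Algorithm 1 is exactly the algorithm of [4]. For $m\ge2$, absolute values are replaced by norms. The factor $\tau$ allows a damped multiplier update. By *default parameters* we mean those of the experiments in [4]: $\tau=1$, $k_1=3$, $k_2=5$, and $\chi=2^{1/n}$.

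**Algorithm 1.** One iteration from the state $(X,\sigma,\lambda,\mu)$.

1. Sample $Z\sim\mathcal N(0,I_n)$ and set $X^+=X+\sigma Z$.
2. Compute $\Delta g=g(X^+)-g(X)$ and $\Delta h=h(X^+,\lambda,\mu)-h(X,\lambda,\mu)$.
3. If $\Delta h>0$ (*failure*), set $\sigma'=2^{-1/(4n)}\sigma$ and keep $X,\lambda,\mu$.
4. Otherwise (*success*), set $X'=X^+$, $\sigma'=2^{1/n}\sigma$, $\lambda'=\lambda+\tau\mu g(X^+)$, and $\mu'=\beta\mu$, where
$$\beta=\begin{cases}\chi^{1/4}&\text{if }\mu\|g(X^+)\|^2<k_1|\Delta h|/n\ \text{ or }\ k_2\|\Delta g\|<\|g(X)\|,\\ \chi^{-1}&\text{otherwise.}\end{cases}$$

We call the two cases for $\beta$ an *increase* and a *decrease*. The solution at iteration $t$ is $X_t$. A *round* is a possibly empty sequence of failures followed by one success. The index $(k)$ marks values at the start of round $k=0,1,\dots$.

### 4.1 Invariance and Normalization

Mutations are isotropic, so we may rotate the coordinates and assume $B=(I_m\ \ 0)$. We call the first $m$ coordinates *normal* and the others *tangential*, and split $Z=(s,\zeta)$ accordingly. Define

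$$y=\frac{g(X)}\sigma,\qquad \gamma=(d,w)=\frac{\nabla_xh(X,\lambda,\mu)}{\mu\sigma},\qquad r=\|w\|,\qquad \rho=\max(\|d\|,\sqrt r).$$

Write $\langle w,\zeta\rangle=r\xi$, where $\xi$ is standard normal and independent of $s$. Then

$$\Psi(Z):=\frac{\Delta h}{\mu\sigma^2}=\langle d,s\rangle+r\xi+\tfrac12\|s\|^2+R,\qquad 0\le R\le\frac{L_+\|Z\|^2}{2\mu}. \tag{3}$$

The success set $\mathcal A=\{\Psi\le0\}$ is convex and contains $0$. A failure multiplies $y$, $\gamma$, and $\mathcal A$ by $2^{1/(4n)}$, hence $\rho$ by at least $2^{1/(8n)}$. A success gives

$$y'=\frac{y+s}{2^{1/n}},\qquad d'=\frac{d+s+\Gamma_1+(\tau+\beta-1)(y+s)}{2^{1/n}\beta},\qquad w'=\frac{w+\Gamma_2}{2^{1/n}\beta}, \tag{4}$$

where $\Gamma=(\Gamma_1,\Gamma_2)=(\nabla f(X^+)-\nabla f(X))/(\mu\sigma)$ satisfies $\|\Gamma\|\le L_+\|Z\|/\mu$. A decrease requires both tests in Step 4 to fail, and therefore implies

$$\|y\|\le k_2\|s\|\quad\text{and}\quad|\Psi(Z)|\le K_n\|s\|^2,\qquad K_n=n(k_2+1)^2/k_1 . \tag{5}$$

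A state is *regular* if $\gamma\ne0$. From a non-regular state, the solution almost surely never moves. From a regular state, the success probability is positive and does not drop after a failure, so the round ends almost surely. The next state is almost surely regular by Lemma 1(e) below.

*Definition 1.* The algorithm *runs away* if, from every regular initial state, almost surely

$$\liminf_{k\to\infty}\frac1k\ln\mu_{(k)}>0\qquad\text{and}\qquad\liminf_{t\to\infty}\|X_t-x_{\rm opt}\|>0 .$$

## 5. ANALYSIS

After some estimates for one iteration, we reduce runaway to a bound on the frequency of decreases at large $\mu$. We verify this bound first for large $\chi$. We then analyze a limit Markov chain and use it to verify the bound in high dimension.

### 5.1 One Iteration

Let $p$ be the success probability, and let $p_0$ be its value when $R$ is omitted from (3).

**LEMMA 1.** *The following hold, with constants that depend only on $m$.*

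*(a) $c\min(1,\rho)^m\le p_0\le C\rho^m$. If $m\ge2$, then also $p_0\ge v_m\|d\|^me^{-3\|d\|^2}$.*

*(b) For every $\gamma$ and every random variable $\Theta$,*
$$P\big(|\langle\gamma,Z\rangle+\tfrac12\|s\|^2|\le|\Theta|\big)\le C(E|\Theta|)^{1/3}.$$
*In particular, $0\le p_0-p\le C(nL_+/\mu)^{1/3}$.*

*(c) The probability that a round ends with an iteration in which $\rho<b$ is at most $Cnb^m$.*

*(d) Given success, $\|Z\|$ is stochastically dominated by the norm of a standard normal vector in $\mathbb R^n$.*

*(e) For $a,t>0$ and $u\in\mathbb R^m$, we have $P(\|u+as+\Gamma_1\|\le t)\le v_m(t/a)^m$.*

PROOF. (a) Given $\xi$, the event defining $p_0$ is the ball $\|s+d\|^2\le\|d\|^2-2r\xi$. Its volume gives the upper bound. For $\rho\le1$, restricting to $-2\le\xi\le-1$ gives the lower bound. For $\rho>1$, scale $\gamma$ down until $\rho=1$, which shrinks the event.

For the last claim, pair $\xi$ with $-\xi$. The squared radii are $\|d\|^2(1\pm u)$ with $u\ge0$, and replacing $u$ by $\min(u,1)$ does not increase either probability. As $x^{m/2}$ is convex, the mean volume of the two resulting balls is at least that of a ball of radius $\|d\|$. On both, $\|s\|^2\le(1+\sqrt2)^2\|d\|^2\le6\|d\|^2$.

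(b) Fix all coordinates of $Z$ but the first. The set where the quadratic has modulus at most $t$ has length at most $4\sqrt t$. The probability is thus at most $C\sqrt t+E|\Theta|/t$. Take $t=(E|\Theta|)^{2/3}$.

(c) Sum $p\le C\rho^m$ over the iterations with $\rho<b$, using the geometric growth of $\rho$.

(d) Given the direction of $Z$, success truncates $\|Z\|$ from above.

(e) Given $\zeta$, the map $s\mapsto as+\Gamma_1$ has a symmetric Jacobian that is at least $aI$. It is therefore injective, with Jacobian determinant at least $a^m$. □

**LEMMA 2.** *There is $p_\uparrow>0$, depending only on $n,k_1,k_2$, such that every round ends with an increase with conditional probability at least $p_\uparrow$. From every regular state, $\sup_k\mu_{(k)}=\infty$ almost surely.*

PROOF. Let $Q(Z)=\frac12(1+L_-/\mu)\|s\|^2$ and $0<b<1$. The function $\Psi-Q$ is convex and vanishes at $0$. Hence $Z\in b\mathcal A$ implies $\Psi(Z)\le-(1/b-1)Q(Z)$. By (5), such a $Z$ almost surely gives an increase if

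$$(1/b-1)(1+L_-/\mu)>2K_n .$$

The Gaussian density is radially decreasing, so $P(Z\in b\mathcal A)\ge b^nP(Z\in\mathcal A)$. We can thus take $p_\uparrow=(2K_n+2)^{-n}$.

For $\mu$ below some $\mu_->0$, we can take $b^n=0.9$. There $\ln\mu_{(k)}$ has bounded increments and uniformly positive drift, so $\mu_{(k)}\ge\mu_-$ infinitely often. At each such time, the next $j$ rounds are all increases with probability at least $p_\uparrow^j$. The conditional Borel–Cantelli lemma concludes the proof. □

### 5.2 A Sufficient Condition for Runaway

The second part of the next proof couples the algorithm to a simpler process by means of Gaussian anti-concentration. Gissler [11] uses a coupling of this kind to prove local convergence without constraints.

**PROPOSITION 1.** *Assume there are $T\in\mathbb N$, $\mu_*>0$, and $\varepsilon<1/5$ such that, from every regular state with $\mu\ge\mu_*$, the expected number of decreases in the next $T$ rounds is at most $\varepsilon T$. Then the algorithm runs away, and almost surely*

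$$\liminf_{k\to\infty}\frac1k\ln\mu_{(k)}\ge\frac{1-5\varepsilon}4\ln\chi . \tag{6}$$

PROOF. *Growth of the penalty factor.* The sequence $\ln\mu_{(iT)}$ has bounded increments. Above $\ln\mu_*$, its drift is at least $\frac14(1-5\varepsilon)T\ln\chi$. By the Azuma–Hoeffding inequality, the probability of ever falling below $\ln\mu_*$ tends to zero as the starting level tends to infinity. By Lemma 2, the sequence therefore eventually stays above $\ln\mu_*$. The strong law for martingales gives (6).

*Selection ignores the tangential coordinates.* Constants may now depend on the problem and the parameters. Let $D_k=\|X_{(k)}-x_{\rm opt}\|$. Let $\hat\sigma_k$ and $Z_k=(s_k,\zeta_k)$ be the step-size and the mutation in the last iteration of round $k$. Let $\mathcal G_k$ contain the earlier rounds and the number of failures in round $k$. Given $\mathcal G_k$, the vector $Z_k$ is a Gaussian conditioned on success.

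Suppose that in this iteration

$$\hat\sigma_k\ge D_k\mu^{-1/2}\qquad\text{and}\qquad\rho\ge\mu^{-1/(12m)}. \tag{7}$$

The tangential part of $\nabla_xh$ is that of $\nabla f(X)-\nabla f(x_{\rm opt})$, so $r\le L_+\mu^{-1/2}$. For large $\mu$, it follows that $\|d\|\ge\mu^{-1/(12m)}$.

By Lemma 1(a), the event $\{\langle d,s\rangle+\frac12\|s\|^2\le0\}$ has probability at least $c\mu^{-1/12}$. By Lemma 1(b), with $\Theta=r\xi+R$, it differs from success by an event of probability at most $C\mu^{-1/6}$. It is also independent of $\zeta$. Hence the conditional law of $\zeta_k$ is within $C\mu^{-1/12}$ of the standard normal law in total variation.

Enlarging the probability space and the filtration, we obtain $\mathcal G_{k+1}$-measurable vectors $\tilde\zeta_k$ that are standard normal given $\mathcal G_k$, with $P(\tilde\zeta_k\ne\zeta_k\mid\mathcal G_k)\le C\mu_{(k)}^{-1/12}$ whenever (7) holds.

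Now apply the conditional Borel–Cantelli lemma, using (6) and Lemma 1(c, d). Almost surely, for all large $k$, we have $\|Z_k\|,\|\tilde\zeta_k\|\le k$, and either $\zeta_k=\tilde\zeta_k$ or $\hat\sigma_k<D_k\mu_{(k)}^{-1/2}$. Thus, for some $b>0$ and all large $k$,

$$\hat\sigma_k\|\zeta_k-\tilde\zeta_k\|\le e^{-bk}D_k . \tag{8}$$

*The optimum is avoided.* Let $U_k$ be the tangential part of $X_{(k)}-x_{\rm opt}$, and set

$$\Xi_k^l=U_l+\sum_{j=l}^{k-1}\hat\sigma_j\tilde\zeta_j .$$

As $n-m\ge3$, the function $1/\|\cdot\|$ is superharmonic. So $1/\|\Xi^l_k\|$ is a supermartingale in $k$, and $E[\hat\sigma_j/\|\Xi^l_{j+1}\|\mid\mathcal G_j]\le C$. The maximal inequality yields

$$P\Big(\inf_{k>j}\|\Xi^l_k\|<\hat\sigma_j/j^3\Big)\le C/j^3\qquad(1\le l\le j).$$

This is summable over all pairs $(l,j)$. Almost surely, for all large $l$ and all $k>l$,

$$\|\Xi_k^l\|\ge M_{l,k}:=\max_{l\le j<k}\hat\sigma_j/j^3 .$$

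If $\hat\sigma_l\le D_l/l^3$ for all large $l$, then $|D_{l+1}-D_l|\le D_l/l^2$ eventually. Since $D_l>0$ almost surely for $l\ge1$, the sequence $D_l$ has a positive limit.

Otherwise, choose a large $l$ with $\hat\sigma_l>D_l/l^3$. For $l\le j<k$,

$$D_j\le D_l+\sum_{i=l}^{j-1}i\hat\sigma_i\le2j^6M_{l,k}.$$

By (8), $\|U_k-\Xi^l_k\|\le2M_{l,k}\sum_{j\ge l}j^6e^{-bj}\le M_{l,k}/2$. Hence $D_k\ge\|U_k\|\ge\hat\sigma_l/(2l^3)$ for all $k>l$. □

### 5.3 Fast Penalty Adaptation

**THEOREM 1.** *Let $m\ge1$, $n\ge m+3$, and $\tau,k_1,k_2>0$. There is $\chi_1$, depending only on these numbers, such that for all $\chi\ge\chi_1$, Algorithm 1 runs away on every problem of Section 2.*

PROOF. We apply Proposition 1 with $T=5$ and $\mu_*=\chi^6L_+$. Then $L_+/\mu\le1/\chi$ during the five rounds. Here $o(1)$ refers to $\chi\to\infty$ and is uniform in the problem and the state.

An event that has probability $o(1)$ in every single iteration also has probability $o(1)$ in the last iteration of a round. Indeed, for fixed $b\le1$, Lemma 1(a–c) bounds the latter probability by $Cnb^m+o(1)/b^m$.

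Put $u=d-y$ and $N=\max(\|u\|,\|y\|)$. By (4),

$$u'=\frac{u^+}{2^{1/n}\beta},\qquad u^+=u+\Gamma_1+\tau(y+s).$$

With probability $1-o(1)$, the last iterations of all five rounds have the following properties.

1. $\|Z\|\le\chi^{1/16}$.
2. $\|u^+\|\ge\chi^{-1/16}$, by Lemma 1(e).
3. No decrease occurs if $N\ge\chi^{1/8}$. In that case $\max(\|y\|,\|\gamma\|)\ge\chi^{1/8}/2$, whereas (5) requires both $\|y\|\le k_2\|s\|$ and $|\langle\gamma,Z\rangle|\le(K_n+1)\|Z\|^2$.

Assume these properties. After a decrease, $N\ge\chi^{15/16}/2$. Failures enlarge $N$. In any success, $N\le(1+\tau)\max(\|u^+\|,\|y+s\|)+\|Z\|$, and therefore

$$N'\ge\frac{N-\|Z\|}{2(1+\tau)\chi^{1/4}} .$$

Thus $N\ge c\chi^{3/16}\ge\chi^{1/8}$ in the at most four rounds that remain after a decrease. So the five rounds contain at most one decrease.

By Lemma 2, they contain none with probability at least $p_\uparrow^5$, which does not depend on $\chi$. The expected number of decreases is at most $1-p_\uparrow^5+o(1)$, and this is below $1$ for large $\chi$. □

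**COROLLARY 1.** *Let $m=1$, $\tau=1$, $n\ge4$, and $\chi\ge\chi_1$, and let $f$ be a strongly convex quadratic function. Consider the Markov chain $(Y_t,\Lambda_t,\mu_t)$ of [4], where $Y_t=(X_t-x_{\rm opt})/\sigma_t$, $\Lambda_t=(\lambda_t-\lambda_{\rm opt})/\sigma_t$, and $\lambda_{\rm opt}$ is the Lagrange multiplier. Every invariant probability measure of this chain is carried by the absorbing states with $Y=0$ and $\Lambda=0$.*

PROOF. From a regular state, $\mu_t\to\infty$. From any other state, all iterations fail, so $\|(Y_t,\Lambda_t)\|\to\infty$ unless this vector is zero. □

### 5.4 Limit Markov Chain

From now on, $m\ge2$. Setting $R=0$, $\Gamma=0$, and $\beta=2^{1/n}=1$ in (3) and (4) suggests the following chain, in which one step represents one round. Chains with constant step-size appear in [8] for constraint handling by resampling.

*Definition 2.* Fix $r\ge0$. The *limit chain* has states $(y,d)\in\mathbb R^{2m}$, with $d\neq0$ if $r=0$. It draws $(s,\xi)\sim\mathcal N(0,I_{m+1})$ conditioned on $\langle d,s\rangle+r\xi+\frac12\|s\|^2\le0$, and moves to

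$$y'=y+s,\qquad d'=d+s+\tau y' . \tag{9}$$

In this subsection, constants may depend on $m,\tau,r$. Write $d=\|d\|e$ with $\|e\|=1$. Define an energy $\mathcal E$, a corrected energy $V$, and a constant $\delta$ by

$$\mathcal E=\frac\tau2\|y\|^2+\theta\|d\|,\qquad V=\mathcal E-\frac{\theta\tau}2\langle e,y\rangle,\qquad \delta=\frac{\tau(\pi m-2)-4}{2\pi}.$$

Then $|V-\mathcal E|\le C\sqrt{\mathcal E}$. Let $\mathcal D=E[V'-V\mid y,d]$ be the drift of $V$.

**LEMMA 3.** *We have $E[(V'-V)^2\mid y,d]\le C(1+\mathcal E)$. If $S\ge1$ and $\mathcal E\le2S^2$, then*

$$|\mathcal D-\delta|\le C\min\big(S,\ S^3/\|d\|^2\big). \tag{10}$$

PROOF. Inserting (9) into the identity

$$\|d'\|-\|d\|=\tfrac12\langle e+e',d'-d\rangle+\tfrac14\|e'-e\|^2(\|d'\|-\|d\|)$$

gives

$$\begin{aligned}V'-V={}&\tau\langle y,s+\theta e\rangle+\frac\tau2\|s\|^2+\theta\Big(1+\frac\tau2\Big)\langle e,s\rangle\\&+\frac\theta2\langle e'-e,s\rangle+\frac\theta4\|e'-e\|^2(\|d'\|-\|d\|).\end{aligned}$$

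As in Lemma 1(d), $\|s\|$ has uniformly Gaussian tails. This proves the second moment bound.

Write $s=s_1e+s_\perp$ with $s_\perp\perp e$. The conditioning event can differ from $\{s_1\le0\}$ only if $|s_1|\ge\|d\|$ or $|s_1|\le(2r|\xi|+\|s_\perp\|^2)/\|d\|$. Consequently $Es=-\theta e$ and $E\|s\|^2=m$, up to errors of order $\min(1,1/\|d\|)$. The first line of the expression for $V'-V$ therefore has mean

$$\frac{\tau m}2-\theta^2\Big(1+\frac\tau2\Big)=\delta,$$

up to an error of order $S\min(1,1/\|d\|)$.

For the second line, use $\|e'-e\|\le2\min(1,\|d'-d\|/\|d\|)$ and $\|d'-d\|\le C(S+\|s\|)$. Since $\|d\|\le CS^2$, all error terms are bounded as in (10). □

The error in (10) is large when $d$ passes close to the origin. We now show that such passages are rare, because the angular momentum $d\wedge y$ diffuses. The estimate is a discrete form of the classical bound on local time given by Tanaka's formula.

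**LEMMA 4.** *Start the limit chain with $\mathcal E_0=S^2$. Let $T=\lceil S^{5/4}\rceil$, and let $\bar T$ be the minimum of $T$ and the first time at which $\mathcal E_k\notin[S^2/2,2S^2]$. As $S\to\infty$, uniformly in the initial state,*

$$E\sum_{k<\bar T}|\mathcal D_k-\delta|=o(T)\qquad\text{and}\qquad P(\bar T<T)\to0 .$$

PROOF. Put $\eta=1/100$ and $M=\lceil S^{1-\eta}\rceil$. Call a time $k<\bar T$ *close* if $\|d_k\|\le S^{3/2+\eta}$. By (10), the other times contribute at most $CTS^{-2\eta}$ to the sum. Let $t_1$ be the first close time and $t_{i+1}$ the first close time not before $t_i+M$. Let $J$ be the number of these times.

*Cost of one passage.* Let $\Omega$ be the event that $\|s_k\|\le\ln S$ for all $k<T+M$. The probability of its complement decays faster than any power of $S$, so the complement is negligible in all estimates below.

At a close time, $\|y\|\ge cS$. On $\Omega$, the vector $y$ changes by $o(S)$ during the next $M$ steps. In each of these steps, the component of $d$ along $y_{t_i}$ therefore grows by at least $cS$. This has two consequences:

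$$\sum_{j<M}\min\Big(S,\frac{S^3}{\|d_{t_i+j}\|^2}\Big)\le CS,\qquad \|d_{t_i+j}\|\ge c_1S^{2-\eta}\ \ \text{for }\frac M2\le j<M, \tag{11}$$

with a constant $c_1>0$. For the first claim, it remains to show that $EJ=o(S^{1/4})$.

*Number of passages.* Let $A=d\wedge y$. By (9), $A'-A=(d-y)\wedge s$. By symmetry, the mean of $s$ is parallel to $d$. Before $\bar T$, we therefore have the conditional bounds

$$\|E(A'-A)\|\le CS,\qquad E\|A'-A\|^2\le CS^4 . \tag{12}$$

Set $A_*=S^{5/2+2\eta}$. At a close time, $\|A\|=o(A_*)$. By (12) and Doob's inequality, with conditional probability at least $1/2$ we have $\|A_k\|\le A_*$ for all $t_i\le k\le\min(t_i+M,\bar T)$.

Let $N$ count the times $k<\bar T$ with $\|A_k\|\le A_*$ and $\|d_k\|\ge c_1S^{2-\eta}$. On $\Omega$, every $i<J$ for which the preceding event occurs contributes at least $M/3$ to $N$, by (11). Hence

$$EJ\le C(1+EN/M).$$

The function $F(A)=(A_*^2+\|A\|^2)^{1/2}$ is convex and 1-Lipschitz. By (12), its drift is at least $-CS$ before $\bar T$. Its Hessian is at least $(c/A_*)I$ on the ball of radius $2A_*$.

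At a time counted by $N$, the law of $s$ is bounded by a constant times the Gaussian law. Since $m\ge2$, the component of $s$ orthogonal to $d-y$ has norm at least $c$ with probability at least $1/2$. In that case $\|A'-A\|\ge cS^{2-\eta}$. So the drift of $F$ at such a time is at least $-CS+cS^{4-2\eta}/A_*$. Summing up to $\bar T$ and using (12),

$$cS^{3/2-4\eta}\,EN\le CST+E\|A_{\bar T}-A_0\|\le CST+CS^2\sqrt T\le CS^{21/8}.$$

Thus $EJ\le CS^{1/8+5\eta}=o(S^{1/4})$.

*Exit probability.* The first claim and Lemma 3 give $E|V_{\bar T}-V_0|\le CT+CS\sqrt T=o(S^2)$. For large $S$, the event $\bar T<T$ requires $|V_{\bar T}-V_0|\ge S^2/4$. Markov's inequality concludes the proof. □

We use two standard facts. By Kac's formula, if $\nu$ is an ergodic invariant probability and $\nu(G)>0$, then the hitting time of $G$ has finite mean from $\nu$-almost every state. By [13, Theorem 12.3.4], a weak Feller kernel $\mathsf P$ has an invariant probability if $\mathsf PU\le U-1+C\mathbf 1_G$ for a finite function $U\ge0$ and a compact set $G$. The martingale argument below is in the spirit of [3].

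**PROPOSITION 2.** *Let $m\ge2$ and $\tau_c=4/(\pi m-2)$. If $\tau>\tau_c$, the limit chain has no invariant probability measure for any $r\ge0$. If $0<\tau<\tau_c$, it has one for every $r>0$.*

PROOF. The sign of $\delta$ is that of $\tau-\tau_c$. By Lemma 4, for every sufficiently large $K$ and every initial state with $\mathcal E_0>K$,

$$E\sum_{k<\bar T}|\mathcal D_k-\delta|\le\frac{|\delta|}2E\bar T . \tag{13}$$

Concatenate such blocks, redefining $S$ at the start of each, until one ends with $\mathcal E\le K$. Let $H\le\infty$ be the total time. Before $H$, we have $\mathcal E>K/2$.

*Case $\delta>0$.* Let $\mathcal E_0\ge4K$ and suppose $EH<\infty$. By (13), the sum $\sum_{k<H}\mathcal D_k$ has nonnegative mean, and $E\sum_{k<H}|\mathcal D_k|\le C\,EH$. Set

$$W_j=E\max_{k\le\min(H,j)}(1+\mathcal E_k)<\infty .$$

The expected maximal modulus of a martingale started at zero is at most three times the expected square root of its predictable quadratic variation. Apply this to the martingale part of $V$. Lemma 3 and the Cauchy–Schwarz inequality give

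$$W_j\le C(1+\mathcal E_0+EH)+C(W_j\,EH)^{1/2}.$$

So $\sup_jW_j<\infty$, and optional stopping gives $V_0\le EV_H\le2K$. For large $K$, this contradicts $\mathcal E_0\ge4K$. Hence the hitting time of $\{\mathcal E\le K/2\}$ has infinite mean from every state with $\mathcal E\ge4K$.

If there is an invariant probability, there is an ergodic one, $\nu$. Choose $K$ large, with $\nu(\mathcal E\le K/2)>0$. By Kac's formula, $\nu(\mathcal E\ge4K)=0$.

However, the set $\{\mathcal E\ge4K\}$ is reached with positive probability from every state. Indeed, $y\ne0$ almost surely after one step, and arbitrarily short steps $s$ always have positive probability. After $j$ sufficiently short steps, $d$ is close to $d+j\tau y$. This contradicts the invariance of $\nu$.

*Case $\delta<0$ and $r>0$.* By (13), each block lowers the mean of $V$ by at least $|\delta|E\bar T/2$. As $V$ is bounded below, $EH\le C(1+\mathcal E_0)$. The mean entrance time $U$ into the compact set $\{\mathcal E\le K\}$ then satisfies the drift condition recalled above. The chain is weak Feller on $\mathbb R^{2m}$, so it has an invariant probability. □

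### 5.5 Runaway in High Dimension

Proposition 2 does not by itself prevent the normalized state from collapsing to $\gamma=0$, where the limit chain is a poor approximation. We exclude this directly for Algorithm 1. In this subsection, constants depend only on $m$ and $\tau$, and

$$\mu_*=\chi^n\,n^{3m+4}L_+ .$$

If $\mu_{(0)}\ge\mu_*$, then Lemma 1(b) shows that, during the first $n$ rounds,

$$p_0-p\le Cn^{-m-1},\qquad ER\le n^{-3m-3},\qquad E\|\Gamma\|\le n^{-3m-3}. \tag{14}$$

**LEMMA 5.** *Let $m\ge2$ and $\tau>\tau_c$. There is $\alpha\in(0,1)$ such that, for $n$ large enough and $\chi$ close enough to $1$, every regular initial state with $\mu\ge\mu_*$ satisfies*

$$\frac1n\sum_{k=1}^nE\|d_{(k)}\|^{-\alpha}\le C .$$

PROOF. We have

$$\ln(1+\tau)>\ln\frac{\pi m+2}{\pi m-2}>\frac4{\pi m}>\frac1m .$$

We can therefore choose $\alpha\in(0,1)$ with $\kappa_0:=\frac m{m-\alpha}(1+\tau)^{-\alpha}<1$. Fix $\kappa<1$ and $\rho_0\in(0,1]$ with $e^{3\rho_0^2}\kappa_0<\kappa$.

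Consider one iteration, and let $P_+$ and $E_+$ denote probability and expectation given success. Applying Lemma 1(e) to both values of $\beta$ in (4) gives

$$P_+(\|d'\|\le t)\le Ct^m/p,\qquad\text{hence}\qquad E_+\|d'\|^{-\alpha}\le Cp^{-\alpha/m}. \tag{15}$$

An iteration with $\rho<1/n$ contributes at most $Cp^{1-\alpha/m}\le C\rho$ to the mean of $\|d\|^{-\alpha}$ at the end of the round. As $\rho$ grows geometrically, these contributions sum to at most $C$.

If $\rho\ge1/n$, then $p\ge(1-C/n)p_0$ by (14). Thus

$$E_+\|d'\|^{-\alpha}\le C\min(1,\rho)^{-\alpha}\le Cn^\alpha. \tag{16}$$

We claim that in this case also

$$E_+\|d'\|^{-\alpha}\le\kappa\|d\|^{-\alpha}+C . \tag{17}$$

This follows from (16) if $\rho\ge\rho_0$, or if $\rho\ge M\|d\|$ for a large enough constant $M$. So assume $1/n\le\rho\le\min(\rho_0,M\|d\|)$.

Put $\hat d=d+s+\Gamma_1$ and $\tilde d=\hat d+\tau(y+s)$. Then

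$$2^{1/n}\beta\,d'=\tilde d+\frac{\beta-1}\tau(\tilde d-\hat d).$$

Success implies $\|d+s\|\le\|d\|(1+2M^2|\xi|)^{1/2}$. Integrating over this ball gives $E[\|d+s\|;\text{success}]\le C\|d\|^{m+1}$. Together with (14), this yields $E_+\|\hat d\|\le C\|d\|$. Moreover, Lemma 1(a, e) gives

$$P_+(\|\tilde d\|\le t\|d\|)\le\Big(1+\frac Cn\Big)e^{3\rho_0^2}\Big(\frac t{1+\tau}\Big)^m .$$

Consequently, for each $t>0$, as $n\to\infty$ and $\chi\to1$, uniformly over these states,

$$P_+(\|d'\|\le t\|d\|)\le e^{3\rho_0^2}\Big(\frac t{1+\tau}\Big)^m+o(1).$$

By (15), the left side is also at most $\min(1,Ct^m)$. Integrate against $\alpha t^{-\alpha-1}dt$ and use dominated convergence. This gives $\|d\|^\alpha E_+\|d'\|^{-\alpha}\le e^{3\rho_0^2}\kappa_0+o(1)$, which proves (17).

Failures only enlarge $\|d\|$. Hence $E\|d_{(1)}\|^{-\alpha}\le Cn^\alpha$, and $E\|d_{(k+1)}\|^{-\alpha}\le\kappa E\|d_{(k)}\|^{-\alpha}+C$ for $1\le k<n$. Summing completes the proof. □

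We can now prove the main result by a compactness argument of Krylov–Bogolyubov type (see [13, Chapter 12]).

**THEOREM 2.** *Let $m\ge2$, $\tau>4/(\pi m-2)$, $k_2>0$, and $0<\varepsilon<1/5$. There are $n_0$ and $\chi_0>1$, depending only on these numbers, with the following property. For all $n\ge n_0$, $1<\chi\le\chi_0$, and $k_1>0$, Algorithm 1 runs away on every problem of Section 2, and (6) holds.*

PROOF. We verify the hypothesis of Proposition 1 with $T=n$ and the above $\mu_*$. Suppose it fails along a sequence of problems, parameters, and initial states with $n_j\to\infty$ and $\chi_j\to1$.

*The limit kernel.* Write $(d,r)=\ell\omega$, with $\ell>0$ and $\omega$ in the closed upper unit hemisphere $\mathbb S_+$ of $\mathbb R^{m+1}$. We regard $\Phi=(y,\omega,\ell)$ as a point of the locally compact space $\mathcal S=\mathbb R^m\times\mathbb S_+\times(0,\infty]$.

Define a kernel $\mathsf P$ on $\mathcal S$ as follows. Draw a standard normal $(s,\xi)$ conditioned on

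$$\langle\omega,(s,\xi)\rangle+\frac{\|s\|^2}{2\ell}\le0 .$$

If $\ell<\infty$, apply (9) and keep $r$. If $\ell=\infty$, add $s$ to $y$ and keep $(\omega,\ell)$. The conditioning event has positive probability and a null boundary, so $\mathsf P$ is weak Feller.

Take algorithm states satisfying (14), one for each $j$, whose images converge to some $\Phi\in\mathcal S$. Their success probabilities are bounded below for large $j$. The number of failures in the round is therefore tight, and the resulting scale factor tends to $1$ in probability. Also $R$ and $\Gamma$ tend to $0$ in probability, and $\beta\to1$. By (3) and (4), the law of the image after the round converges weakly to $\mathsf P(\Phi,\cdot)$. For each bounded continuous test function, this convergence is thus uniform on compact subsets of $\mathcal S$.

*Escape from compact sets.* Let $\nu_j$ be the average of the laws of $\Phi_{(0)},\dots,\Phi_{(n_j-1)}$. Along a subsequence, $\nu_j$ converges vaguely to a measure $\nu$ of mass at most $1$. For continuous, compactly supported $\varphi\ge0$ and $0\le\psi\le1$,

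$$\nu_j(\varphi)\ge\nu_j(\psi\,\mathsf P\varphi)-o(1).$$

Letting $j\to\infty$ and then $\psi\uparrow1$ gives $\nu\ge\nu\mathsf P$. Both measures have the same finite mass, so $\nu$ is invariant.

If $\nu\ne0$, then $\mathsf P$ has an ergodic invariant probability. It is carried either by a set $\{\ell<\infty,\ r=\text{const}\}$ or by a set $\{\ell=\infty,\ \omega=\text{const}\}$. Proposition 2 excludes the first case. In the second, $y$ is a random walk with independent, identically distributed, nondegenerate steps, which has no invariant probability. Hence $\nu=0$.

*Decreases are rare.* Fix $b\in(0,1)$ and $K>0$. Suppose a round starts with $\|d\|\ge b$ and $\|y\|>K$. These inequalities still hold in its last iteration, where $p\ge cb^m$ for large $j$. By (5), a decrease then requires $\|s\|\ge K/k_2$.

Lemma 5 bounds the frequency of rounds starting with $\|d\|<b$. The expected fraction of decreases is therefore at most

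$$\frac1{n_j}+Cb^\alpha+\nu_j(\ell\ge b,\ \|y\|\le K)+Cb^{-m}P(\|s\|\ge K/k_2),$$

where $s$ is standard normal. The third term tends to zero because its set is compact. Choosing $b$ small, then $K$ large, then $j$ large makes the sum smaller than $\varepsilon$. This is a contradiction. □

**COROLLARY 2.** *For each $m\ge2$ and all sufficiently large $n$, Algorithm 1 with default parameters runs away on every problem of Section 2. In particular, it does so on*

$$\min\ \tfrac12\|x\|^2\quad\text{subject to}\quad[x]_1\ge1,\ \ [x]_2\ge1 .$$

PROOF. We have $4/(\pi m-2)\le2/(\pi-1)<1$, and $2^{1/n}\to1$. □

## 6. DISCUSSION

We identified two ways in which the penalty rule of the augmented Lagrangian (1+1)-ES sustains its own growth. Neither depends on the initial penalty factor, because every run reaches arbitrarily large values of $\mu$ (Lemma 2). In the regimes of Theorems 1 and 2, an observed phase of linear convergence is therefore almost surely temporary, although it may be very long.

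The threshold in Theorem 2 comes from the balance

$$\delta=\frac\tau2\Big(m-\frac2\pi\Big)-\frac2\pi .$$

The first term is the energy supplied by the variance of an accepted mutation. The second is the energy removed through the quadratic penalty. For $\tau=1$, this expression is negative at $m=1$, which is consistent with the experiments in [4]. At $m=2$, it equals $1-3/\pi\approx0.045$. For fixed $m\ge2$ and $k_2$, with $\chi=2^{1/n}$, a dimension-independent multiplier step can work in all large dimensions only if $\tau\le4/(\pi m-2)$.

The results have several limits. The threshold $\tau_c$ is exact for the limit chain with $r>0$, but we do not treat $\tau=\tau_c$, and we do not prove that Algorithm 1 converges for $\tau<\tau_c$. We report no experiments and give no numerical values for $\chi_1$ or $n_0$. In particular, Theorem 1 does not decide the instance $\chi=2$, $n=100$ of [4], and the small value of $\delta$ suggests that $n_0$ is large for $m=2$. We also do not determine whether the iterates diverge or settle at a non-optimal point. Finally, the proofs do not cover several constraints with non-orthonormal gradients, separate penalty factors for each constraint, or the non-elitist algorithms of [5, 6, 10].
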